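# Time Multigrid for DG-Discretizations with One Smoothing Step: the Two-Grid Cycle for All Positive Degrees and One-Sided V-Cycles for High Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the time multigrid algorithm of Gander and Neumüller for discontinuous Galerkin (DG) discretizations of degree $p\ge1$ of a scalar linear initial value problem. The two-grid cycle converges for every damping parameter in $(0,1]$ and every positive number of smoothing steps, on any mesh obtained by bisecting an arbitrary coarse mesh, with a factor independent of the mesh and of $p$. On uniform meshes we give the spectrum of its Fourier symbol in closed form for every $p$. For the V-cycle on uniform meshes, with damping $1/2$ and with only post-smoothing or only pre-smoothing, one smoothing step per level already gives a convergence factor of at most $9/10$, for all step sizes and all numbers of levels. This last result requires $p$ to exceed an absolute constant, which we do not compute.

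**Key words.** Time parallel methods, multigrid in time, DG-discretizations, V-cycle

**AMS subject classifications.** 65N55, 65L60, 65F10

## 1. Introduction

Multigrid is one of the main tools for solving evolution problems in parallel across time. It goes back to the parabolic multigrid method of Hackbusch [7] and the space-time method of Horton and Vandewalle [9]. Gander and Neumüller [4] combined DG time stepping with a damped block Jacobi smoother and standard transfer operators, and extended the algorithm to the heat equation in [5]. Assuming periodicity in time, they optimized the smoother and derived the two-grid Fourier symbol. For degree zero and one pre- and one post-smoothing step they obtained the factor $1/(2+2\tau+\tau^2)\le 1/2$, where $\tau$ is the step size. For higher degrees they computed the eigenvalues numerically, and observed factors of roughly half this size.

Fourier analysis was later applied to advection by Versbach, Birken, Linders and Gassner [15], and to new coarsening strategies by Chaudet-Dumas, Gander and Pogoželskytė [2]. Gander, Lunet, Ruprecht and Speck [3] used generating functions to show eventual superlinear convergence of two-level time multigrid. Notay [11] proved uniform two-grid and W-cycle bounds when only space is coarsened. For the related MGRIT algorithm there are two-level and multilevel bounds [13, 8], and Nabben and Rooch [10] bound nonsymmetric V-cycles under abstract assumptions on each level.

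We study the algorithm of [4] for the model problem used there,
$$
u'(t)+u(t)=f(t),\quad t\in(0,T),\qquad u(0)=u_0, \tag{1.1}
$$
and we keep the initial condition. For degrees $p\ge1$ we prove three results.

- The two-grid cycle converges uniformly for all damping parameters $\omega\in(0,1]$ and any positive number of smoothing steps, whenever the fine mesh bisects an arbitrary coarse mesh (Theorem 4.3).
- On uniform meshes its exact asymptotic factor is given by the roots of an explicit quadratic (Theorem 4.4). For $\omega=1/2$ and two smoothing steps in total, this factor is below $1/2$ for all $p$ and $\tau$, and tends to $1/4$ as $\tau\to0$. This explains the observation in [4].
- On uniform meshes, for $\omega=1/2$ and $p\ge p_0$, the V-cycle with any number $\nu\ge1$ of post-smoothing steps and no pre-smoothing, or vice versa, converges with factor at most $9/10$ (Theorem 5.5). Here $p_0$ is an absolute constant.

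In Section 2 we describe the discretization and estimate its Green's function, and in Section 3 we recall the algorithm. Sections 4 and 5 treat the two-grid cycle and the V-cycle. In Section 6 we say what remains open.

## 2. Discretization

Throughout, $p\ge1$ and $n:=p+1$. We write $\|\cdot\|$ for the maximum norm of functions and sequences, $\|\cdot\|_2$ for the $L^2$ norm, and $C$ for absolute constants.

### 2.1. Linear system

Let $\mathcal T_M$ be a partition of $[0,T]$, and let $\mathcal T_{j-1}$ arise from $\mathcal T_j$ by halving every element, so that $j=0$ is the finest level. We denote by $\mathcal N_j$ the nodes of $\mathcal T_j$ and by $V_j$ the piecewise polynomials of degree at most $p$. For functions that are piecewise smooth on $\mathcal T_0$ we put $u(0^-):=0$ and
$$
\mathcal A(u,v):=\sum_{I\in\mathcal T_0}\int_I(u'+u)v+\sum_{t\in\mathcal N_0,\ t<T}\big(u(t^+)-u(t^-)\big)v(t^+).
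$$
The DG solution $U\in V_0$ satisfies $\mathcal A(U,v)=\int_0^Tfv+u_0v(0^+)$ for all $v\in V_0$. If $v\in V_j$ is supported in one element $(t_0,t_1)$ of $\mathcal T_j$, then
$$
\mathcal A(u,v)=\int_{t_0}^{t_1}u(v-v')+u(t_1^-)v(t_1^-)-u(t_0^-)v(t_0^+). \tag{2.1}
$$
Hence the matrix $\mathcal L_j$ of $\mathcal A$ on $V_j$ is the block bidiagonal DG matrix of [4]. We define $\Pi_ju\in V_j$ by $\mathcal A(\Pi_ju-u,v)=0$ for all $v\in V_j$. The spaces are nested, so
$$
K_j:=I-\Pi_j\qquad\text{satisfies}\qquad K_iK_j=K_{\min(i,j)}. \tag{2.2}
$$

An element of length $y$, scaled to $[0,1]$, carries the form $\mathcal A_y(u,v)=\int_0^1(u'+yu)v+u(0)v(0)$ on $\mathbb P^p$, and
$$
\mathcal A_y(u,u)=\tfrac12u(0)^2+\tfrac12u(1)^2+y\|u\|_2^2. \tag{2.3}
$$
Its Green's function is defined by $\mathcal A_y(G(\cdot,s),v)=v(s)$ for $v\in\mathbb P^p$. Then also $\mathcal A_y(v,G(s,\cdot))=v(s)$, and reflection gives $G(t,s)=G(1-s,1-t)$. The function $\phi:=G(\cdot,0)$ is the DG approximation of $e^{-yt}$. We set
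$$
\beta(y):=\phi(1),\qquad \Delta(y):=\beta(y)-e^{-y},\qquad \chi:=1-\phi(0).
$$

### 2.2. General properties

We need pointwise estimates for $G$. For $\phi$, estimates that are uniform in the degree were obtained by Schmutz and Wihler [12].

Let $P_k$ be the Legendre polynomials, $L_k(t):=P_k(2t-1)$, and let $\pi$ be the $L^2(0,1)$ projection onto $\mathbb P^p$. The Radau polynomial $R$ and its reflection $\check R(t):=R(1-t)$ satisfy the classical identities [14, Ch. IV]
$$
R=\frac{L_p+L_{p+1}}2=\frac{(-1)^p}{p!}\frac{d^p}{dt^p}\big(t^{p+1}(1-t)^p\big),\qquad \check R={}_2F_1(-n,n;1;t),\qquad t\check R'=(-1)^nnR. \tag{2.4}
$$
We have $R(0)=0$, $R(1)=1$, $|R|\le1$ and $R\perp\mathbb P^{p-1}$. Therefore $\pi g(1)=\int_0^1gR'$ and $\pi g(0)=-\int_0^1g\check R'$.

For $0<t\le1$ let $E_t(\theta):=e^{-y(t-\theta)}$ if $\theta<t$, and $E_t(\theta):=0$ otherwise. Then
$$
\psi(t):=(E_t-\pi E_t)(0)=e^{-yt}+\int_0^1E_t\check R'=\check R(t)-y\int_0^1E_t\check R. \tag{2.5}
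$$

**Lemma 2.1.** *For $y>0$ and $0<t\le1$,*
$$
G(t,s)=\pi E_t(s)+G(0,s)\psi(t),\qquad \phi(t)=e^{-yt}-\chi\psi(t), \tag{2.6}
$$
$$
|\psi|\le2,\quad|\psi(1)|\le\min(1,y),\quad|G(0,1)|\le1,\quad|G(t,1)|\le4,\quad|G|\le Cp, \tag{2.7}
$$
$$
\frac1\chi=\sum_{i=0}^n\frac1{i!\,y^i}\prod_{l=0}^{i-1}(n^2-l^2),\qquad 0\le(-1)^p\Delta(y)\le\chi\,\frac ny\Big(1+\frac py\Big)^{-n-1}. \tag{2.8}
$$
*In particular $0<\chi\le\min(1,y/n^2)$ and $|\phi|\le3$.*

*Proof.* For $u\in\mathbb P^p$ we have $\int(u'+yu)\pi E_t=u(t)-e^{-yt}u(0)$. Testing the equation for $G(\cdot,s)$ with $\pi E_t$ thus gives (2.6).

The bounds for $\psi$ follow from (2.5), and in the same way $|\pi E_t(1)|\le2$. For $u=G(\cdot,1)$, (2.3) gives $u(0)^2\le2u(1)-u(1)^2\le1$. Now (2.6) yields $|G(t,1)|\le4$, and by reflection $|G(0,s)|\le4$. Since $\|\pi g\|\le n\|g\|_2$, we get $|G|\le Cp$.

The equation for $\phi$ reads $\phi'+y\phi=-\chi\check R'$, so $\phi=\chi\sum_{i=1}^n(-y)^{-i}\check R^{(i)}$. Evaluating at $0$ with (2.4) gives the formula for $\chi$. Finally, (2.4)–(2.6) give the classical Padé remainder
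$$
\Delta(y)=\chi y\int_0^1e^{-y\theta}R(\theta)\,d\theta=(-1)^p\chi\frac{y^n}{p!}\int_0^1e^{-y\theta}\theta^n(1-\theta)^p\,d\theta,
$$
and it remains to use $(1-\theta)^p\le e^{-p\theta}$. ∎

The diagonal of $G$ will govern the convergence.

**Lemma 2.2.** *Let $0<s<1$ and $H(t):=\frac12\operatorname{sign}(t-s)e^{-y|t-s|}$. The numbers $e_0:=(\pi H-H)(0)$ and $e_1:=(\pi H-H)(1)$ have modulus at most $2$, and*
$$
0\le G(s,s)\le\tfrac12+e_0^2+e_1^2 .
$$

*Proof.* The function $H$ jumps by one at $s$, and $H'=-y|H|$ elsewhere. Hence
$$
-e_1=R(s)-y\int_0^1R|H|, \tag{2.9}
$$
so $|e_1|\le2$. The bound for $e_0$ follows by reflection.

Let $u=G(\cdot,s)$ and $v=G(s,\cdot)$. Then $\mathcal A_y(u,\pi H)=\pi H(s)=\mathcal A_y(\pi H,v)$. Integrating by parts on both sides gives
$$
2G(s,s)=u(1)H(1)+u(0)e_0-v(0)H(0)-v(1)e_1+y\int u(|H|+H)+y\int v(|H|-H).
$$
We also have $2G(s,s)=\mathcal A_y(u,u)+\mathcal A_y(v,v)\ge0$. By (2.3) and the Cauchy–Schwarz inequality,
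$$
G(s,s)\le H(0)^2+H(1)^2+2y\|H\|_2^2+e_0^2+e_1^2 .
$$
The first three terms add up to $1/2$. ∎

To a coarse element of length $y$ we attach the numbers
$$
\alpha:=\beta(y/2),\quad\beta:=\beta(y),\quad m:=G(\tfrac12,0)=G(1,\tfrac12),\quad\kappa:=G(\tfrac12,\tfrac12),
$$
$$
\delta:=\alpha-m,\qquad\epsilon:=\alpha^2-\beta,\qquad b:=1-|\beta|.
$$
The quotient $|\epsilon|/b$ is familiar from the analysis of parareal by Gander and Vandewalle [6].

**Lemma 2.3.** *For all $p\ge1$ and $y>0$,*
$$
0\le\kappa\le\tfrac58,\qquad|\delta|\le\tfrac5{22}b,\qquad|\epsilon|\le\tfrac17b,\qquad\frac y{3(1+y)}\le b\le\tfrac76(1-\alpha^2).
$$

*Proof.* Let $z:=y/2$, and let $\ell\ge2$ be the even one of $p$ and $p+1$. The upper bound for $b$ follows from the bound for $\epsilon$, since $\alpha^2\le1-b+|\epsilon|$. The monotonicity arguments below are instances of Sonin's method [14, Ch. VII].

*The bound for $\kappa$.* By Lemma 2.2, (2.9) and symmetry,
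$$
\kappa\le\tfrac12+\tfrac12\big(P_\ell(0)-J\big)^2,\qquad J:=\int_0^1P_\ell(x)\,ze^{-zx}\,dx.
$$
As $|P_\ell(0)|\le1/2$, it suffices to show $0\le J/P_\ell(0)\le2$. We have
$$
(1-x^2)^2P_k'(x)^2+k(k+1)(1-x^2)P_k(x)^2\le P_k'(0)^2+k(k+1)P_k(0)^2, \tag{2.10}
$$
because the left side has derivative $-2k(k+1)xP_k^2$. Thus $|P_\ell(x)|\le|P_\ell(0)|(1-x^2)^{-1/2}$. This majorant increases and $ze^{-zx}$ decreases, so Chebyshev's integral inequality gives $|J|\le|P_\ell(0)|\int_0^1(1-x^2)^{-1/2}dx<2|P_\ell(0)|$.

For the sign, define $\Psi$ by $\Psi''=P_\ell$ and $\Psi(1)=\Psi'(1)=0$. Then $\Psi'(0)=0$, and integrating Legendre's equation twice gives
$$
(1-x^2)\Psi''+2x\Psi'+c\Psi=0,\qquad c:=\ell(\ell+1)-2 .
$$
The function $c\Psi^2+(1-x^2)\Psi'^2$ has derivative $-6x\Psi'^2$, so $|\Psi|\le|\Psi(0)|$. Hence $J=z^2\big(-\Psi(0)+\int_0^1\Psi\,ze^{-zx}dx\big)$ has the sign of $-\Psi(0)=P_\ell(0)/c$.

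*The other bounds for $p=1$.* With $Q_1=6+4z+z^2$ and $Q_2=3+4z+2z^2$,
$$
\alpha=\frac{6-2z}{Q_1},\quad\beta=\frac{3-2z}{Q_2},\quad m=\frac{3+z}{Q_2},\quad\delta=-\frac{z^2(3+5z)}{Q_1Q_2},\quad\epsilon=\frac{z^4(21+2z)}{Q_1^2Q_2}.
$$
So $bQ_2=\min(2z^2+6z,\,2z^2+2z+6)\ge2z(1+z)$, which gives the lower bound for $b$. The bounds for $\delta$ and $\epsilon$ follow from
$$
\begin{aligned}
5Q_1(2z^2+6z)-22z^2(3+5z)&=z\big(10z(z-2)^2+74z+180\big),\\
5Q_1(2z^2+2z+6)-22z^2(3+5z)&=10(z^2-3z-2)^2+14z^2+60z+140,\\
2(1+z)Q_1^2-7z^3(21+2z)&=z^2\big(2(z-3)^2(z+8)+3z+8\big)+168z+72.
\end{aligned}
$$

*The other bounds for $p\ge2$.* Let $x:=n^2/y$ and $\vartheta:=y/(1+y)$. By (2.8) and the binomial theorem,
$$
\frac1\chi\ge1+x+\tfrac49x^2+\tfrac{20}{243}x^3\ge2x+\tfrac29x^2,\qquad\Big(1+\frac py\Big)^n\ge1+\tfrac23x+\tfrac4{27}x^2. \tag{2.11}
$$
The middle inequality is clear for $x\le1$, and follows from $(1-x/2)^2\ge0$ for $x\ge1$. Multiplying the outer bounds gives
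$$
\chi^{-1}(1+p/y)^n\ge1+\tfrac53x+\tfrac{34}{27}x^2+\tfrac49x^3\ge4x .
$$
The last step is clear for $x\le1/4$, and follows from $(1-7x/6)^2\ge0$ otherwise. Since $1/\vartheta\le1+p/y$, (2.8) yields
$$
|\Delta(y)|\le\frac\vartheta{4n}\le\frac\vartheta{12},\qquad b\ge1-e^{-y}-|\Delta(y)|\ge\tfrac{11}{12}\vartheta. \tag{2.12}
$$

Next, $r:=\max_{[0,1/2]}|R|$ satisfies $r\le n/12$. For $p=2$ we have $R=3t-12t^2+10t^3$ and $r=1/4$. For $p\ge3$, (2.4) shows that $R^2+\frac t{1-t}\check R^2$ has derivative $\check R^2/(1-t)^2$, so $r^2\le\frac12P_\ell(0)^2\le\frac9{128}<\frac19$.

By (2.5), $\psi(\frac12)=e^{-z}\big(\check R(\frac12)+\int_0^{1/2}(e^{y\theta}-1)\check R'\,d\theta\big)$. Using $|\check R'(\theta)|\le nr/\theta$ we get
$$
z|\psi(\tfrac12)|\le nr\,e^{-z}\Big(\frac z3+\sum_{k\ge2}\frac k{k-1}\frac{z^k}{k!}\Big)\le\tfrac32nr .
$$
Here we compared with the series of $\frac32e^z$ and used $\frac{z^2}4\le\frac32+\frac76z+\frac{z^4}{144}$. That inequality is clear for $z\le1$, and follows from $(z^2-18)^2\ge0$ otherwise. With (2.6) and (2.11),
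$$
|m-e^{-z}|\le\tfrac14\chi x\le\tfrac14\chi\,(x+x^2/9)\,\vartheta\le\vartheta/8 .
$$
Hence $|\delta|\le|\Delta(z)|+\vartheta/8\le\frac5{24}\vartheta\le\frac5{22}b$.

Finally, $\epsilon=2e^{-z}\Delta(z)-\Delta(y)+\Delta(z)^2$. The numbers $2e^{-z}\Delta(z)$ and $\Delta(y)$ have the same sign. Both have modulus at most $\vartheta/12$, because $2e^{-z}z/(1+z)\le\vartheta$. Thus $|\epsilon|\le\frac{13}{144}\vartheta\le b/7$. ∎

**Lemma 2.4.** *On every mesh, $\|K_ju\|\le Cp\|u\|$.*

*Proof.* Let $\xi_{\rm in}$ and $\xi_{\rm out}$ be the left limits of $\Pi_ju-u$ at the two ends of an element of $\mathcal T_j$. By (2.1), on this element,
$$
\Pi_ju=\pi u+(u-\pi u)(1)\,G(\cdot,1)+\xi_{\rm in}\phi,\qquad\xi_{\rm out}=\beta\xi_{\rm in}-\chi\,(u-\pi u)(1).
$$
Lemmas 2.1 and 2.3 give $\chi\le6(1-|\beta|)$. Induction over the elements yields $|\xi_{\rm in}|\le6(n+1)\|u\|$, and (2.7) completes the proof. ∎

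## 3. Multigrid method

In [4] the prolongation is the inclusion $V_{j+1}\subset V_j$, and the restriction is its transpose. The exact coarse grid correction therefore acts on the error as $K_{j+1}$. The smoother has the error operator $S_j=I-\omega\mathcal D_j^{-1}\mathcal L_j$, where $\mathcal D_j$ is the block diagonal of $\mathcal L_j$. We take $\omega\in(0,1]$.

Sequences on $\mathcal N_j$ are extended by zero to $\mathcal N_0$. Let $\Gamma_ju$ be the sequence of left limits of $u$ on $\mathcal N_j$. Let $\Phi_jx\in V_j$ be equal to $x(t_0)\phi$ on each element $(t_0,t_1)$. Then $A_j:=\Gamma_j\Phi_j$ is a weighted shift with $\|A_j\|\le1$, and $S_j=(1-\omega)I+\omega\Phi_j\Gamma_j$. Consequently
$$
S_j^\nu=\sigma I+\Phi_jq(A_j)\Gamma_j,\qquad\sigma:=(1-\omega)^\nu,\qquad q(\xi):=\frac{(1-\omega+\omega\xi)^\nu-\sigma}\xi. \tag{3.1}
$$
The coefficients of $q$ are nonnegative and add up to $1-\sigma$, so $\|S_j^\nu\|\le3$. The definition of $\phi$ also gives
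$$
\mathcal A(\Phi_jx,v)=\sum_{t<T}\big((I-A_j)x\big)(t)\,v(t^+)\qquad\text{for }v\in V_j. \tag{3.2}
$$

The two-grid cycle has the error operator
$$
\mathcal M:=S_0^{\nu_2}K_1S_0^{\nu_1},\qquad\nu:=\nu_1+\nu_2 .
$$
The V-cycle with $\nu$ post-smoothing steps, no pre-smoothing and an exact solve on level $M$ maps $e\in V_0$ to $\mathcal Ve:=v_0$, where
$$
v_M=0,\qquad v_j=S_j^\nu(w_j+v_{j+1}),\qquad w_j:=(K_{j+1}-K_j)e. \tag{3.3}
$$

## 4. Two-grid analysis

In this section $M=1$, and we omit the index $0$ of $S$, $\Phi$, $\Gamma$ and $A$. Let $w^k:=K_1S^{\nu_1}\mathcal M^{k-1}e$ be the error after the $k$th coarse grid correction. Since $K_1w^k=w^k$, (3.1) gives
$$
w^{k+1}=\sigma w^k+K_1\Phi q(A)\Gamma w^k,\qquad\Gamma w^{k+1}=\big(\sigma I+Yq(A)\big)\Gamma w^k,\qquad Y:=\Gamma K_1\Phi. \tag{4.1}
$$
The nodal values thus satisfy a closed recursion, whose size does not depend on $p$.

### 4.1. Arbitrary coarse meshes

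**Lemma 4.1.** *Let $t_0<t_1<t_2$ be the nodes of a coarse element, $X:=x(t_0)$ and $c:=x(t_1)-\alpha X$. The values $Y_i:=(Yx)(t_i)$ satisfy*
$$
Y_2=\beta Y_0+\epsilon X+\delta c,\qquad Y_1-\alpha Y_0=\delta(X-Y_0)-\kappa c .
$$

*Proof.* The left limits of $\Phi x$ at $t_1$ and $t_2$ are $\alpha X$ and $\alpha^2X+\alpha c$. By (3.2) and (2.1), $\Pi_1\Phi x=(X-Y_0)\phi+c\,G(\cdot,\frac12)$ on the coarse element. Its left limits at $t_1$ and $t_2$ are $m(X-Y_0)+\kappa c$ and $\beta(X-Y_0)+mc$. Subtracting gives the claim. ∎

**Lemma 4.2.** *The norm $|x|_A:=\max\big(\frac56\|x\|,\|(I-A)x\|\big)$ satisfies $|Ax|_A\le|x|_A$ and $|Yx|_A\le\frac{87}{88}|x|_A$.*

*Proof.* The first claim follows from $\|A\|\le1$. Let $|x|_A\le1$, so that $|X|\le\frac65$ and $|c|\le1$ on every coarse element. By Lemma 2.3,
$$
|Y_2|\le(1-b)|Y_0|+\big(\tfrac6{35}+\tfrac5{22}\big)b .
$$
Since $(Yx)(0)=0$, induction gives $|Yx|\le\frac25$ at all coarse nodes. Hence $|X-Y_0|\le\frac85$ and
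$$
|Y_1-\alpha Y_0|\le\tfrac58+\tfrac4{11}b\le\tfrac{87}{88}.
$$
With $a:=|\alpha|$ and $b\le\frac76(1-a^2)$ we obtain
$$
|Y_1|\le\tfrac25a+\tfrac58+\tfrac{14}{33}(1-a^2)<1.15<\tfrac65\cdot\tfrac{87}{88}.
$$
Finally, $Y_2-\alpha Y_1=\epsilon(X-Y_0)+\delta c-\alpha(Y_1-\alpha Y_0)$, and so
$$
|Y_2-\alpha Y_1|\le0.54(1-a^2)+\tfrac58a+0.43\,a(1-a^2)<0.9 .\qquad∎
$$

**Theorem 4.3.** *Let $p\ge1$, $\omega\in(0,1]$ and $\nu=\nu_1+\nu_2\ge1$. Let the fine mesh be obtained by halving the elements of an arbitrary coarse mesh. Then*
$$
\|\mathcal M^ke\|\le Cp^2\Big(1-\frac{1-(1-\omega)^\nu}{88}\Big)^k\|e\|\qquad\text{for all }e\in V_0,\ k\ge1 .
$$

*Proof.* The stated factor is $\varrho_0:=\sigma+\frac{87}{88}(1-\sigma)$. By (4.1) and Lemma 4.2, $|\Gamma w^{k+1}|_A\le\varrho_0|\Gamma w^k|_A$. With Lemma 2.4, the first identity in (4.1) then gives
$$
\|w^{k+1}\|\le\sigma\|w^k\|+Cp(1-\sigma)\varrho_0^{k-1}\|w^1\| .
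$$
As $\varrho_0-\sigma=\frac{87}{88}(1-\sigma)$, it follows that $\|w^k\|\le Cp\varrho_0^k\|w^1\|$. We conclude with $\|w^1\|\le Cp\|e\|$ and $\|\mathcal M^ke\|\le3\|w^k\|$. ∎

The factor in Theorem 4.3 is not meant to be sharp. On uniform meshes the exact one can be found.

### 4.2. Fourier mode analysis

Consider $N$ coarse steps of length $y=2\tau$. The spectral radius of a triangular matrix says little about long time intervals, so we use the factor
$$
\varrho:=\lim_{k\to\infty}\ \sup_N\|\mathcal M^k\|_2^{1/k}.
$$
For $|\zeta|=1$ let $\hat{\mathcal M}(\zeta)$ be the two-grid operator on the $2n$-dimensional space of piecewise polynomials with $u(t-2\tau)=\zeta u(t)$. For $\zeta=e^{-2i\theta}$ this is the space of harmonics with frequency $\theta$, and $\hat{\mathcal M}$ is the symbol derived in [4].

**Theorem 4.4.** *On uniform meshes, $\varrho$ is the maximum over $|\zeta|=1$ of the spectral radius of $\hat{\mathcal M}(\zeta)$. Write $q(\xi)=q_0(\xi^2)+\xi q_1(\xi^2)$, evaluate $q_0$ and $q_1$ at $\alpha^2\zeta$, and put $h:=\zeta/(1-\beta\zeta)$,*
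$$
\begin{aligned}
\mathsf t&:=q_0\big((\epsilon-\delta^2)h-\kappa\big)+q_1\alpha\zeta\big(\alpha\kappa+\alpha(\epsilon+\delta^2)h+2\delta(1-\epsilon h)\big),\\
\mathsf d&:=-(\kappa\epsilon+\delta^2)\,h\,(q_0^2-\alpha^2\zeta q_1^2).
\end{aligned}
$$
*The eigenvalues of $\hat{\mathcal M}(\zeta)$ are $0$, taken $p+1$ times, $\sigma$, taken $p-1$ times, and*
$$
\mu_\pm=\sigma+\frac{\mathsf t}2\pm\sqrt{\frac{\mathsf t^2}4-\mathsf d}.
$$

*Proof.* The matrices $\mathcal M$ are the leading sections of a block lower triangular Toeplitz matrix with continuous symbol $\hat{\mathcal M}$. Hence $\sup_N\|\mathcal M^k\|_2=\max_{|\zeta|=1}\|\hat{\mathcal M}(\zeta)^k\|_2$, see [1]. Toeplitz arguments are used for MGRIT in [13]. Gelfand's formula in the algebra of continuous matrix functions gives the first claim.

In the coordinates $(X,c)$ of Lemma 4.1 we have $Y_0=\zeta Y_2$, and the symbols of $Y$ and $A$ are
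$$
\hat Y=\begin{pmatrix}\epsilon h&\delta h\\ \delta(1-\epsilon h)&-\kappa-\delta^2h\end{pmatrix},\qquad
\hat A=\begin{pmatrix}\alpha^2\zeta&\alpha\zeta\\ \alpha(1-\alpha^2\zeta)&-\alpha^2\zeta\end{pmatrix}.
$$
Since $\hat A^2=\alpha^2\zeta I$, we have $q(\hat A)=q_0I+q_1\hat A$. Using $h(1-\alpha^2\zeta)=\zeta(1-\epsilon h)$, we find that $\hat Yq(\hat A)$ has trace $\mathsf t$ and determinant $\mathsf d$.

The operator $\hat{\mathcal M}$ has the same characteristic polynomial as $K_1S^\nu K_1$. The latter vanishes on the $n$-dimensional coarse space, and equals $\sigma I+K_1\Phi q(A)\Gamma$ on the $n$-dimensional range of $K_1$. By Sylvester's determinant identity the characteristic polynomial is $\mu^n(\mu-\sigma)^{n-2}\det\big((\mu-\sigma)I-\hat Yq(\hat A)\big)$. ∎

**Corollary 4.5.** *Let the mesh be uniform, $p\ge1$, and $\kappa_p:=\frac12\big(1+P_p(0)^2\big)$.*

1. *For $\omega=\frac12$ and $\nu=2$ we have $\varrho<\frac12$ for all $\tau>0$.*
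2. *For $\nu=2$ we have $\varrho\to\frac14$ as $\tau\to0$ and $\omega\to\frac12$. This includes the choice $\omega=1/(1+\alpha^2)$ of [4].*
3. *For $\nu=1$ we have $\varrho\to\max\big(1-\omega,|1-\omega-\omega\kappa_p|\big)$ as $\tau\to0$. This limit is smallest for $\omega=2/(2+\kappa_p)$, where it equals $\kappa_p/(2+\kappa_p)\le5/21$.*

*Proof.* In part 1 we have $\sigma=q_1=\frac14$ and $q_0=\frac12$. The number $x:=4\mu_\pm-1$ solves $x^2-4\mathsf tx+16\mathsf d=0$. Suppose $|1+x|\ge2$. Then $|x|\ge1$, so $|x-4\mathsf t|\le16|\mathsf d|$. With $s:=1-\alpha^2$, Lemma 2.3 and $|h|\le1/b$ give
$$
\begin{aligned}
|x+\kappa(2-\alpha^2\zeta)|&\le(3-s)\Big(\frac17+\frac{\delta^2}b\Big)+\frac{16}7|\alpha\delta|+(5-s)\Big(\frac\kappa7+\frac{\delta^2}b\Big)\\
&\le\frac{3+5\kappa}7+0.34s-0.12s^2+0.24 .
\end{aligned}
$$
The left side is at least $2-|1-2\kappa|-\kappa(1-s)$. For $\kappa\le\frac12$ this yields $1+\kappa\le0.89+\frac57\kappa$. For $\frac12\le\kappa\le\frac58$ it yields $1.125+0.5s\le1.115+0.34s$. Both are false.

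As $\tau\to0$ we have $\chi=O(\tau^2)$. Thus $\delta,\epsilon=O(\tau^2)$ by (2.6), while $h=O(1/\tau)$. For $y=0$, testing the equation for $G(\cdot,\frac12)$ with $1$ and with $L_p$ gives $G(1,\frac12)=1$ and $G(0,\frac12)=\pm P_p(0)$. So $\kappa\to\kappa_p$ by (2.3).

The pair $\mu_\pm$ therefore tends to $\sigma$ and $\sigma-\kappa_p(q_0-\zeta q_1)$, uniformly in $\zeta$. Part 3 follows from $q_0=\omega$ and $q_1=0$. Part 2 follows from $|1-2\kappa_p+\kappa_p\zeta|\le3\kappa_p-1<1$. ∎

For odd $p$ and small $\tau$, a single smoothing step with $\omega=4/5$ thus gives a two-grid factor close to $1/5$. This is better than two steps with the parameter that is optimal for smoothing.

## 5. V-cycle analysis

Now let the meshes be uniform with steps $\tau_j=2^j\tau$, and let $\omega=\frac12$, so that $\sigma=2^{-\nu}\le\frac12$. We write
$$
\eta:=p^{-1/4},\qquad\rho_j:=2^{9j/10}.
$$
We compare the iteration with exact solutions for point sources. For a sequence $c$ on $\mathcal N_0$ let
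$$
(\mathcal Gc)(t):=\sum_{s<t}e^{-(t-s)}c(s),\qquad(B_jc)(t):=e^{-\tau_j}c(t-\tau_j),
$$
where sequences vanish at negative times. Then $\mathcal A(\mathcal Gc,v)=\sum_{s<T}c(s)v(s^+)$. For $c$ on $\mathcal N_j$ we also have $(I-B_j)\Gamma_j\mathcal Gc=B_jc$.

### 5.1. Point sources

**Lemma 5.1.** *For all $y>0$, $0<t\le1$ and $s\in[0,1]\setminus\{t\}$,*
$$
|(E_t-\pi E_t)(s)|\le C\eta\,|t-s|^{-5/6}.
$$

*Proof.* For $k\ge1$ and $x=2\theta-1$,
$$
\Lambda_k(\theta):=\int_0^\theta L_k=\frac{L_{k+1}(\theta)-L_{k-1}(\theta)}{2(2k+1)}=-\frac{(1-x^2)P_k'(x)}{2k(k+1)}.
$$
From (2.10), $P_k'(0)=kP_{k-1}(0)$ and $P_k(0)=O(k^{-1/2})$ we get $\|\Lambda_k\|\le Ck^{-3/2}$. Integration by parts then gives $|\int E_tL_k|\le Ck^{-3/2}$.

The function $F(\theta):=(\theta-t)E_t(\theta)$ is continuous and $|F'|\le1$. The three-term recurrence gives
$$
(\theta-t)\pi E_t-\pi F=\frac n2\Big(L_{p+1}\int E_tL_p-L_p\int E_tL_{p+1}\Big),
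$$
which is bounded by $Cp^{-1/2}$. Expanding $F'$ in the $L_k$ and using the Cauchy–Schwarz inequality,
$$
\|F-\pi F\|^2\le\|F'\|_2^2\sum_{k\ge p}(2k+1)\|\Lambda_k-\pi\Lambda_k\|^2\le C/p .
$$
Here $\|\Lambda_k-\pi\Lambda_k\|=1/(4k+2)$ for $k=p,p+1$, and $\pi\Lambda_k=0$ for larger $k$.

Thus $|(E_t-\pi E_t)(s)|\le Cp^{-1/2}/|t-s|$. The same quantity is at most $n+1$. The geometric mean of these two bounds, with weights $5/6$ and $1/6$, gives the claim. ∎

The next lemma shows that, at the nodes, the leading part of the error caused by a point source sits at the source itself.

**Lemma 5.2.** *For $0\le i\le M$ there is a function $\kappa_i:\mathcal N_0\to[0,\frac12]$, vanishing on $\mathcal N_i$, such that for all $c$*
$$
\|\Gamma_0K_i\mathcal Gc+\kappa_ic\|\le C\eta2^i\|c\|,\qquad\|K_i\mathcal Gc\|\le Cp2^i\|c\| .
$$

*Proof.* Let $\|c\|=1$, $y=\tau_i$ and $\xi:=-K_i\mathcal Gc$. Scale an element of $\mathcal T_i$ to $[0,1]$, and let $X$ and $\xi_{\rm in}$ be the left limits of $\mathcal Gc$ and $\xi$ at its left end. By (2.6),
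$$
\xi(t^-)=\xi_{\rm in}\phi(t)-\chi X\psi(t)+\sum_s\big(G(t,s)-E_t(s)\big)c(s), \tag{5.1}
$$
where $s$ runs through $0,2^{-i},\dots,1-2^{-i}$. We have $|X|\le1/\tau=2^i/y$, so $\chi|X|\le2^i/n^2$.

For $t=1$, reflection gives $G(1,s)-E_1(s)=-\chi\psi(1-s)$. Both $\chi$ and $|\psi(1)|$ are at most $\min(1,y)\le6(1-|\beta|)$. Lemma 5.1 therefore yields
$$
|\xi(1^-)|\le|\beta||\xi_{\rm in}|+C(1-|\beta|)\eta2^i .
$$
By induction $|\xi_{\rm in}|\le C\eta2^i$, which is the first claim on $\mathcal N_i$. Inserting this and $|G|\le Cp$ into (5.1) proves the second claim.

Let $t$ be a fine node inside the element. The first two terms of (5.1) are bounded by $C\eta2^i$. So is the term with $s=0$, which equals $-\chi\psi(t)c(0)$.

For $s>0$, (2.6) gives $G(0,s)=G(1-s,1)=\pi E_{1-s}(1)+G(0,1)\psi(1-s)$. By (2.6) and Lemma 5.1, for $s\ne0,t$,
$$
|G(t,s)-E_t(s)|\le C\eta\big(|t-s|^{-5/6}+s^{-5/6}+(1-s)^{-5/6}\big).
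$$
These terms add up to at most $C\eta2^i$.

The remaining term is $G(t,t)c(t)$. In Lemma 2.2 we have $2H=E_{1-t}(1-\cdot)-E_t$, so $|e_0|,|e_1|\le\min(2,C\eta2^i)$. Hence $0\le G(t,t)\le\frac12+C\eta2^i$, and we can take $\kappa_i(t):=\min(G(t,t),\frac12)$. ∎

**Lemma 5.3.** *Let $x$ be a sequence on $\mathcal N_j$, $c:=(I-B_j)x$ and $f:=\Phi_jq(A_j)x-\mathcal Gq(B_j)c$. Then, for $0\le l\le j$ and $0\le i\le M$,*
$$
\|f\|\le C\|c\|,\qquad\|\Gamma_lf\|\le C\eta2^{j-l}\|c\|,\qquad\|\Gamma_0K_if\|\le C\eta2^i\|c\| .
$$

*Proof.* Let $y=\tau_j$ and $\bar y:=\min(1,y)$. Then $\|x\|\le2\|c\|/\bar y$, and Lemma 2.1 gives $|\Delta(y)|\le\bar y^2/n$. The operators $A_j$ and $B_j$ are the same shift, multiplied by $\beta$ and by $e^{-y}$ respectively. For all $k$,
$$
|\beta^k-e^{-ky}|\le\frac{|\Delta(y)|}{1-e^{-y}}\le\frac{2\bar y}n .
$$
Hence $\tilde x:=q(A_j)x$ and $x':=\tilde x-q(B_j)x$ satisfy $\chi\|\tilde x\|\le2\|c\|$ and $\|x'\|\le4\|c\|/n$.

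On the scaled element with left end $t_0$ we have $f(t)=e^{-yt}x'(t_0)-\chi\psi(t)\tilde x(t_0)$. Since $|\psi(t)|\le\min(2,C\eta/t)$, the first two bounds follow.

Let $\tilde c:=(I-A_j)\tilde x$ and
$$
c':=\tilde c-q(B_j)c=(I-B_j)x'+(B_j-A_j)\tilde x,
$$
so that $\|c'\|\le C\|c\|/n$. By (3.2), $\Phi_j\tilde x=\Pi_j\mathcal G\tilde c$. With (2.2) we get
$$
K_if=K_i\mathcal Gc'-K_{\min(i,j)}\mathcal G\tilde c .
$$
As $\kappa_{\min(i,j)}\tilde c=0$, Lemma 5.2 gives the last bound. ∎

### 5.2. Convergence

We will track the nodal values $d_k=\Gamma_0K_ke$. We first study the map that describes one cycle when the terms containing $\eta$ are dropped. Put
$$
\Sigma_j:=\prod_{l<j}(I+B_l)=\sum_{l=0}^{2^j-1}B_0^l,\qquad F_j:=(2^{-j}\Sigma_j)^\nu q(B_j)(I-B_j),\qquad h_k:=(1-\sigma)\sigma^k .
$$
We have $\|2^{-j}\Sigma_j\|\le1$ and $I-B_j=(I-B_0)\Sigma_j$. For $x$ on $\mathcal N_j$ the terms of $\Sigma_jx$ have disjoint supports, so $\|\Sigma_jx\|\le\|x\|$. For such $x$ it follows that
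$$
\|F_jx\|\le2^{-j}\|q(B_j)(I-B_j)x\|\le2^{1-j}\|x\|,\qquad\|\mathcal GF_jx\|\le\|(I-B_0)^{-1}F_jx\|\le\|x\|. \tag{5.2}
$$

Given sequences $d_1,\dots,d_M$ on $\mathcal N_0$, set $d_0:=0$ and $d_k:=d_M$ for $k>M$, and define
$$
\bar g_j:=\Big(\sigma^{-j-1}\sum_{k>j}h_kd_k-d_j\Big)\Big|_{\mathcal N_j},\qquad(\mathcal Kd)_i:=\sum_{k\ge1}h_kd_{\min(i,k)}-\kappa_i\sum_{j=0}^{M-1}F_j\bar g_j. \tag{5.3}
$$
Let $\mathbf 1_i$ be the indicator function of $\mathcal N_0\setminus\mathcal N_i$.

**Lemma 5.4.** *The following pointwise estimates hold for every $\nu\ge1$.*

1. *If $|d_k|\le\rho_k$ for $1\le k\le M$, then $\|\bar g_j\|\le C\rho_j$ and $|(\mathcal Kd)_i|\le\frac12\rho_i+C\mathbf 1_i$.*
2. *If $|d_k|\le\mathbf 1_k$ for $1\le k\le M$, then $|(\mathcal Kd)_i|\le\frac78\mathbf 1_i$.*

*Proof.* Part 1 follows from $\sum_{k\ge1}h_k=\sigma\le\frac12$, from (5.2), and from the convergence of $\sum2^{-j}\rho_j$.

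In part 2, $(\mathcal Kd)_i$ vanishes on $\mathcal N_i$. We say that a node has generation $\ell<M$ if it lies in $\mathcal N_\ell\setminus\mathcal N_{\ell+1}$. Let
$$
D:=\sum_{k\ge1}h_kd_k,\qquad D^i:=\sum_{k\ge1}h_kd_{\min(i,k)} .
$$
Then $\bar g_j=\sigma^{-j-1}D$ on $\mathcal N_j$, and $D=0$ on $\mathcal N_M$. At a node of generation $\ell$ we have $|D|\le\sigma^{\ell+1}$, and hence $|\bar g_j|\le\sigma^{\ell-j}$ for $j\le\ell$.

Fix a node $t$ of generation $\ell<i$. For $0\le\lambda\le1$, collecting the coefficients of the $d_k(t)$ and using $\sigma^{i+1}\le h_i$ gives
$$
|D^i(t)-\lambda D(t)|\le(1-\lambda)\sum_{\ell<k<i}h_k+(\sigma^i-\lambda h_i)+\lambda\sigma^{i+1}\le\sigma^{\ell+1}. \tag{5.4}
$$

*The case $\nu\ge3$.* The coefficients of $q$ form a unimodal sequence bounded by $\frac38$. The moduli of the coefficients of $(1-\xi)q(\xi)$ thus add up to at most $\frac34$. By (5.2),
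$$
|(\mathcal Kd)_i(t)|\le\tfrac18+\tfrac12\cdot\tfrac34\sum_{j\ge0}2^{-j}=\tfrac78 .
$$

*The case $\nu=2$.* Here $(1-\xi)q(\xi)=\frac14(2-\xi-\xi^2)$, and the bounds for $\bar g_j$ alternate between $1$ and $\frac14$ along $\mathcal N_j$. So $|q(B_j)(I-B_j)\bar g_j|$ is at most $\frac{13}{16}$, and at most $\frac7{16}$ on $\mathcal N_{j+1}$. In particular $\sum_{j\ge1}\|F_j\bar g_j\|\le\frac{13}{16}$.

For $\ell\ge1$ we obtain the bound $\frac1{16}+\frac12(\frac7{16}+\frac{13}{16})=\frac{11}{16}$. For $\ell=0$ we have $|F_0\bar g_0(t)-2D(t)|\le\frac5{16}$. Then (5.4) with $\lambda=2\kappa_i(t)$ gives the bound $\frac14+\frac12(\frac5{16}+\frac{13}{16})=\frac{13}{16}$.

*The case $\nu=1$.* Now $F_j\bar g_j=\Sigma_j(I-B_j)(D|_{\mathcal N_j})$. A node $s=t-l\tau$ of generation $g$ therefore contributes $e^{-l\tau}n_g(l)D(s)$ to $\sum_jF_j\bar g_j(t)$, where
$$
n_g(0)=g+1,\qquad n_g(l)=g-r-1\quad\text{for }2^r\le l<2^{r+1},\ 0\le r\le g,
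$$
and $n_g(l)=0$ otherwise. Nodes of generation $g$ are $2^{g+1}\tau$ apart, so at most one of them contributes. For $s\ne t$ we have $|n_g|\le\max(1,g-1)$, and
$$
\sum_{g\ge0}2^{-g-1}\max(1,g-1)=\tfrac54 .
$$
With $\lambda:=(\ell+1)\kappa_i(t)$ it follows that
$$
|(\mathcal Kd)_i(t)|\le|D^i(t)-\lambda D(t)|+\tfrac12\Big(\tfrac54-2^{-\ell-1}\max(1,\ell-1)\Big).
$$
For $\ell\le1$, (5.4) bounds the right side by $\frac58+2^{-\ell-2}\le\frac78$. For $\ell\ge2$, the first term is at most $2^{-\ell-1}(1+\frac{\ell+1}2)$, and we get $\frac58+2^{-\ell}\le\frac78$. ∎

We measure the error in the discrete Hölder-type norm
$$
\|e\|_*:=\max\Big(\rho_M^{-1}\|e\|,\ \max_{1\le i\le M}\rho_i^{-1}\|K_ie\|\Big).
$$

**Theorem 5.5.** *There is an absolute constant $p_0$ with the following property. On uniform meshes, for $\omega=\frac12$ and $p\ge p_0$, the V-cycle with $\nu$ post-smoothing steps and no pre-smoothing satisfies*
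$$
\|\mathcal V^ke\|_*\le Cp\Big(\frac9{10}\Big)^k\|e\|_*\qquad\text{for all }e\in V_0,\ k\ge1,
$$
*for every $\nu\ge1$, every $\tau>0$, every number of levels and every number of coarsest time steps. The V-cycle with pre-smoothing only satisfies the same estimate in a dual norm. Both cycles have spectral radius at most $9/10$.*

*Proof.* With an absolute constant $\gamma\in(0,1]$ to be chosen, consider the seminorm
$$
|e|_*:=\max_{1\le i\le M}\ \max_{t\in\mathcal N_0}\frac{|(\Gamma_0K_ie)(t)|}{\mathbf 1_i(t)+\gamma\rho_i}.
$$
Let $|e|_*\le1$ and $d_k:=\Gamma_0K_ke$, and put $K_k:=K_M$ for $k>M$. Then $\|d_k\|\le2\rho_k$, and the constants in Steps 1 to 3 do not depend on $\gamma$.

*Step 1: a representation of the cycle.* We write the functions in (3.3) as $v_j=r_j+\mathcal Ga_j$, with $a_j$ on $\mathcal N_j$, starting from $r_M=0$ and $a_M=0$. Given level $j+1$, put $g_j:=\Gamma_j(w_j+r_{j+1})$. Let $c_j$ and $f_j$ be the quantities of Lemma 5.3 for $x=\Gamma_j(w_j+v_{j+1})$. Then
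$$
c_j=(I-B_j)g_j+B_ja_{j+1}.
$$
By (3.1), the representation holds on level $j$ with
$$
r_j=\sigma(w_j+r_{j+1})+f_j,\qquad a_j=\sigma a_{j+1}+q(B_j)c_j=\Big(\frac{I+B_j}2\Big)^\nu a_{j+1}+q(B_j)(I-B_j)g_j .
$$
Solving these recursions and summing by parts gives
$$
g_j=\bar g_j+\sum_{j<k<M}\sigma^{k-j-1}\Gamma_jf_k,\qquad\mathcal Ve=\mathcal He+\sum_{j<M}\sigma^jf_j+\sum_{j<M}\mathcal GF_jg_j, \tag{5.5}
$$
where $\bar g_j$ is defined by (5.3) and $\mathcal H:=\sum_{k\ge1}h_kK_k$.

*Step 2: bounds for the coefficients.* Let $Z:=\max_j\|g_j\|/\rho_j$. The sequences $a_{j+1}$ and $B_ja_{j+1}$ have disjoint supports, so $\|a_j\|\le\frac12\|a_{j+1}\|+2\|g_j\|$. Hence $\|a_j\|,\|c_j\|\le CZ\rho_j$. Lemma 5.3 and (5.5) give
$$
\|g_j-\bar g_j\|\le CZ\rho_j\sum_{l\ge1}2^{-l/10}\min(1,\eta2^l)\le CZ\eta^{1/10}\rho_j .
$$
By Lemma 5.4, $Z\le C+C\eta^{1/10}Z$. For $p$ above an absolute constant we conclude that
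$$
\|g_j\|+\|c_j\|\le C\rho_j,\qquad\|g_j-\bar g_j\|\le C\eta^{1/10}\rho_j. \tag{5.6}
$$

*Step 3: comparison with $\mathcal K$.* We apply $\Gamma_0K_i$ to $\mathcal Ve$ in (5.5). By (2.2), $\Gamma_0K_i\mathcal He=\sum_kh_kd_{\min(i,k)}$. Lemmas 2.4, 5.2 and 5.3, together with (5.2) and (5.6), give
$$
\|\Gamma_0K_i\mathcal GF_jg_j+\kappa_iF_jg_j\|\le C\min(\eta2^{i-j},p)\rho_j,\qquad\|\Gamma_0K_if_j\|\le C\min(\eta2^i,p)\rho_j .
$$
To sum over $j$ we use
$$
\min(\eta2^l,p)\le(\eta2^l)^{5/6}p^{1/6}=\eta^{1/6}2^{5l/6}.
$$
Since $\frac56<\frac9{10}$, the terms of the first kind with $j\le i$ add up to at most $C\eta^{1/6}\rho_i$. Those with $j>i$ add up to at most $C\eta\sum_{j>i}2^{i-j}\rho_j\le C\eta\rho_i$. The terms of the second kind, with their weights $\sigma^j$, add up to at most $C\eta^{1/6}\rho_i$. Finally, $\sum_j\|F_j(g_j-\bar g_j)\|\le C\eta^{1/10}$. Altogether,
$$
\|\Gamma_0K_i\mathcal Ve-(\mathcal Kd)_i\|\le C\eta^{1/10}\rho_i. \tag{5.7}
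$$

*Step 4: contraction of the seminorm.* Split $d_k=d_k'+d_k''$ with $|d_k'|\le\mathbf 1_k$ and $|d_k''|\le\gamma\rho_k$. As $\mathcal K$ is linear, Lemma 5.4 and (5.7) give
$$
|\Gamma_0K_i\mathcal Ve|\le\big(\tfrac78+C\gamma\big)\mathbf 1_i+\big(\tfrac\gamma2+C\eta^{1/10}\big)\rho_i .
$$
We fix $\gamma$ with $C\gamma\le\frac1{40}$, and then $p_0$ so large that $C\eta^{1/10}\le\frac25\gamma$ for $p\ge p_0$. By homogeneity, $|\mathcal Ve|_*\le\frac9{10}|e|_*$ for all $e$.

*Step 5: the full error.* For $|e|_*\le1$, Lemmas 2.4, 5.2 and 5.3 give
$$
\|K_i\mathcal GF_jg_j\|\le Cp\min(2^{i-j},1)\rho_j,\qquad\|K_if_j\|\le Cp\rho_j,\qquad\|\mathcal GF_jg_j\|+\|f_j\|\le C\rho_j .
$$
Summing in (5.5) shows that $\|(\mathcal V-\mathcal H)e\|_*\le Cp|e|_*$ for all $e$. By (2.2), $\|\mathcal He\|_*\le\frac12\|e\|_*$. Therefore
$$
\|\mathcal V^{k+1}e\|_*\le\tfrac12\|\mathcal V^ke\|_*+Cp\big(\tfrac9{10}\big)^k|e|_* .
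$$
Since $|e|_*\le\gamma^{-1}\|e\|_*$, the estimate follows.

*Step 6: pre-smoothing.* The form $\langle u,v\rangle:=\mathcal A(u,v(T-\cdot))$ is nondegenerate on each $V_j$, and it is symmetric by integration by parts. The same holds for the form built from the block diagonal part of $\mathcal A$ on $V_j$. Hence $\Pi_j$ and $S_j$ are self-adjoint for $\langle\cdot,\cdot\rangle$.

The cycle (3.3) obeys $\mathcal V_j=S_j^\nu(K_{j+1}+\mathcal V_{j+1}\Pi_{j+1})$ on $V_j$, with $\mathcal V_M=0$ and $\mathcal V_0=\mathcal V$. The cycle with pre-smoothing obeys the same recursion with the two factors exchanged. By induction it is the adjoint of $\mathcal V$. It therefore satisfies the same estimate in the norm dual to $\|\cdot\|_*$ with respect to $\langle\cdot,\cdot\rangle$. ∎

**Remark 5.6.** For the zero initial guess, the initial error is $e=\Pi_0u$, where $u$ solves (1.1). Since $K_i$ annihilates piecewise constants, Lemma 2.4 gives $\|K_ie\|=\|(K_i-K_0)u\|\le Cp\,\tau_i^{9/10}[u]$, where $[u]$ is the Hölder seminorm with exponent $9/10$. Under the assumptions of Theorem 5.5 we thus have
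$$
\|\mathcal V^ke\|\le Cp^2\big(\tfrac9{10}\big)^k\big(\|u\|+T^{9/10}[u]\big).
$$
For Hölder continuous $u$ with this exponent, the number of cycles needed for a given accuracy in the maximum norm is bounded independently of $\tau$ and $M$.

## 6. Conclusions

For every degree $p\ge1$, the two-grid cycle of [4] is governed by four numbers per coarse element. This led to its spectrum in closed form, and to uniform convergence with a single smoothing step for the initial value problem on arbitrary coarse meshes. For large degrees and uniform meshes, a single smoothing step per level also suffices for the V-cycle.

Our uniform bounds do not restrict the step size, so after rescaling time they hold for $u'+\lambda u=f$ with any $\lambda>0$. They thus apply to each spatial eigenmode of a parabolic problem with symmetric positive definite mass and stiffness matrices, provided that only time is coarsened and the diagonal blocks are solved exactly.

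We have not computed $p_0$, and the value our estimates would produce is far beyond the degrees used in practice. Theorem 5.5 says nothing about low degrees, or about V-cycles that combine pre- and post-smoothing.

## References

[1] A. Böttcher and B. Silbermann. *Introduction to Large Truncated Toeplitz Matrices*. Springer, 1999.

[2] B. Chaudet-Dumas, M. J. Gander, and A. Pogoželskytė. An optimized space-time multigrid algorithm for parabolic PDEs. arXiv:2302.13881, 2023.

[3] M. J. Gander, T. Lunet, D. Ruprecht, and R. Speck. A unified analysis framework for iterative parallel-in-time algorithms. arXiv:2203.16069, 2022.

[4] M. J. Gander and M. Neumüller. Analysis of a time multigrid algorithm for DG-discretizations in time. arXiv:1409.5254, 2014.

[5] M. J. Gander and M. Neumüller. Analysis of a new space-time parallel multigrid algorithm for parabolic problems. *SIAM J. Sci. Comput.*, 38:A2173–A2208, 2016.

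[6] M. J. Gander and S. Vandewalle. Analysis of the parareal time-parallel time-integration method. *SIAM J. Sci. Comput.*, 29:556–578, 2007.

[7] W. Hackbusch. Parabolic multi-grid methods. In *Computing Methods in Applied Sciences and Engineering, VI*, pages 189–197. North-Holland, 1984.

[8] A. Hessenthaler, B. S. Southworth, D. Nordsletten, O. Röhrle, R. D. Falgout, and J. B. Schroder. Multilevel convergence analysis of multigrid-reduction-in-time. arXiv:1812.11508.

[9] G. Horton and S. Vandewalle. A space-time multigrid method for parabolic partial differential equations. *SIAM J. Sci. Comput.*, 16:848–864, 1995.

[10] R. Nabben and L. Rooch. Norm-based convergence bounds for nonsymmetric algebraic V-cycle multigrid methods. arXiv:2604.21815, 2026.

[11] Y. Notay. Rigorous convergence proof of space-time multigrid with coarsening in space. *Numer. Algorithms*, 89:675–699, 2022.

[12] L. Schmutz and T. P. Wihler. The variable-order discontinuous Galerkin time stepping scheme for parabolic evolution problems is uniformly $L^\infty$-stable. arXiv:1711.09650, 2017.

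[13] B. S. Southworth. Necessary conditions and tight two-level convergence bounds for parareal and multigrid reduction in time. arXiv:1810.07292, 2018.

[14] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[15] L. M. Versbach, P. Birken, V. Linders, and G. Gassner. Local Fourier analysis of a space-time multigrid method for DG-SEM for the linear advection equation. arXiv:2112.03115, 2021.
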